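# STATISTICAL ISOMORPHISM WITHOUT DOMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two experiments with standard Borel sample spaces and the same arbitrary parameter set. It is shown that if their Le Cam distance, computed with Markov kernels, is zero, then Markov kernels carry each of them exactly into the other. The experiments then have sufficient statistics with identical distributions. After an independent uniform variable is adjoined to each, they differ only by a Borel relabelling of the sample points outside null sets. No domination is assumed, and in one of the two directions only power functions of tests need to be approximated. The corresponding statement for a one-sided deficiency is false. The main tool is a minimax construction of almost surely convergent tests, which rests on Jensen's inequality for conditional expectations.

*Key words and phrases:* Statistical isomorphism, sufficiency, undominated experiment, Le Cam distance, Jensen's inequality.

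## 1. Introduction

Let $\mathscr E=(X,\mathscr A,(P_\theta))$ and $\mathscr F=(Y,\mathscr B,(Q_\theta))$ be experiments with the same nonempty parameter set $\Theta$. If $\theta_1,\dots,\theta_k$ have prior probabilities $b_1,\dots,b_k$ and $p_i$ is a $\mu$-density of $P_{\theta_i}$, then the Bayes rule identifies the parameter with probability

$$\int\sup\{b_1p_1,\dots,b_kp_k\}\,d\mu. \tag{1.1}$$

For finite $\Theta$, Mussmann (1988) used Jensen's inequality to show that a sub-$\sigma$-algebra is sufficient if it preserves these integrals, or suitable divergences, or power functions. The theorem of Morse and Sacksteder (1966), from which the first criterion originates, requires no given map between the sample spaces. Dominated experiments on standard Borel spaces for which all integrals (1.1) agree are *isomorphic*: there are Markov kernels $K$ and $L$ with $P_\theta K=Q_\theta$ and $Q_\theta L=P_\theta$ for all $\theta$.

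Without domination this fails, by an example of Blackwell and Ramamoorthi (1982) (see Example 1(b)). Some uniformity in $\theta$ is needed, and its usual expression is the deficiency

$$\delta(\mathscr E,\mathscr F)=\inf_K\,\sup_\theta\|P_\theta K-Q_\theta\|.$$

Throughout this paper the infimum is taken over Markov kernels. For dominated experiments on standard Borel spaces it is attained, by weak compactness (cf. Torgersen (1991)). In the general case Le Cam (1964) restores compactness by admitting positive linear operators in place of kernels. Such an operator need not describe any procedure that can be applied to an observation. Larsson, Ramdas and Ruf (2026) discuss this gap for tests and obtain nearly optimal measurable tests from a minimax theorem. Sacksteder (1967) and Roy and Ramamoorthi (1979) relate exact randomizations to sufficiency. These results leave the question whether two undominated experiments at distance zero are isomorphic.

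We shall prove that they are, provided the sample spaces are standard Borel (Theorem 2.1 and Corollary 2.1). Nothing is assumed about $\Theta$ or about the dependence on $\theta$. The infimum in a single deficiency need not be attained, even if it is zero (Example 1(a)), so the two directions have to be used together. We use them to construct statistics on $X$ and $Y$ which have exactly the same distributions and retain, approximately, every power function (Proposition 2.1). A second argument shows that countably many of these statistics are sufficient (Proposition 2.2).

We write $Pf=\int f\,dP$, $Kh(x)=\int h(y)K(x,dy)$ and $\|\sigma\|=\sup\{\sigma f:|f|\le1\}$. A test is a measurable function with values in $[0,1]$. Conditional expectations given a finite algebra are put equal to zero on null atoms. The first lemma is immediate from the minimax theorem of Fan (1953).

LEMMA 1.1. *Let $\mathscr G$ be a family of continuous convex functions on a product $C$ of compact intervals. If each convex combination of finitely many members of $\mathscr G$ is nonpositive at some point of $C$, then there is a point at which all members of $\mathscr G$ are nonpositive.*

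We say that $\mathscr F$ *reproduces the tests* of $\mathscr E$ if for each test $\varphi$ on $X$ and each $\eta>0$ there is a test $\psi$ on $Y$ with $\sup_\theta|P_\theta\varphi-Q_\theta\psi|\le\eta$. A finite algebra $\mathscr D\subset\mathscr B$ is said to *$\eta$-cover* a finite algebra $\mathscr C\subset\mathscr A$ if for each $\varphi=1_A$, $A\in\mathscr C$, such a $\psi$ can be chosen $\mathscr D$-measurable. Tests are uniform limits of simple tests. Hence, if $\mathscr F$ reproduces the tests of $\mathscr E$, every finite $\mathscr C$ is $\eta$-covered by some finite $\mathscr D$, and then by all larger ones.

Consider finite sums

$$\mu=\sum_i c_iP_{\theta_i},\qquad w=\sum_i s_ic_iP_{\theta_i},\qquad c_i\ge0,\quad\sum_i c_i=1,\quad|s_i|\le1 .$$

A hat denotes the same sum with $Q_{\theta_i}$ in place of $P_{\theta_i}$. Put

$$e(w|\mathscr C)=\int E_\mu(dw/d\mu\,|\,\mathscr C)^2\,d\mu,$$

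and define $e(\hat w|\mathscr D)$ in the same way by means of $\hat\mu$. The next lemma uses the familiar representation of a divergence by testing problems (cf. Liese (2012)).

LEMMA 1.2. *If $\mathscr D$ $\eta$-covers $\mathscr C$, then $e(w|\mathscr C)\le e(\hat w|\mathscr D)+6\eta$.*

PROOF. For $|u|\le1$ we have $u^2=2\int_0^1((u-t)^++(-u-t)^+)\,dt$. Therefore

$$e(w|\mathscr C)=2\int_0^1\Big(\max_{A\in\mathscr C}(w-t\mu)(A)+\max_{A\in\mathscr C}(-w-t\mu)(A)\Big)dt .$$

The same formula holds for $e(\hat w|\mathscr D)$, where the maxima may be taken over all $\mathscr D$-measurable tests. Each maximum above exceeds its counterpart by at most $(1+t)\eta$. Integration gives the assertion. ∎

For real numbers $a_1,\dots,a_N$ put

$$V(a_1,\dots,a_N)=\max_{n_0<\dots<n_m}\Big(\sum_{i=1}^m|a_{n_i}-a_{n_{i-1}}|^3\Big)^{1/3}.$$

This is a seminorm, and it is at most $\sum_n|a_{n+1}-a_n|$. An infinite sequence with $\sup_NV(a_1,\dots,a_N)<\infty$ converges. By Lépingle (1976), there is an absolute constant $c$ such that $EV(M_1,\dots,M_N)\le c\,(EM_N^2)^{1/2}$ for every martingale $(M_n)$. Put $c_0=\sqrt2\,c+1$.

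LEMMA 1.3. *On a probability space let $\mathscr C_1\subset\dots\subset\mathscr C_N$ be sub-$\sigma$-algebras, and let $l_1,\dots,l_N$ be random variables with $\sum_j|l_j|\le1$ a.s. Put $U_n=E(\sum_{j\ge n}l_j\,|\,\mathscr C_n)$. Then $EV(U_1,\dots,U_N)\le c_0$.*

PROOF. Put $u_j=E(l_j|\mathscr C_j)$ and $Z=\sum_j|u_j|$. Then $EZ\le1$ and $E(\sum_{i\ge j}|u_i|\,|\,\mathscr C_j)\le1$. Hence

$$EZ^2\le2\sum_jE\Big(|u_j|\sum_{i\ge j}|u_i|\Big)\le2EZ\le2 .$$

The martingale $M_n=E(\sum_ju_j|\mathscr C_n)$ thus satisfies $EM_N^2\le2$. Since $U_n=M_n-\sum_{j<n}u_j$, we have $V(U_1,\dots,U_N)\le V(M_1,\dots,M_N)+Z$. ∎

The following examples mark the limits of our result. The category argument in them is that of Blackwell (1980). The unit mass at $x$ is denoted by $\delta_x$.

*Examples* 1. (a) *A one-sided deficiency can be zero without being attained.* Let $X=\{0,1\}^{\mathbb N}$ and $Y=\{0,1\}$. Let $\Theta$ consist of the probability measures $P$ on $X$ for which there is a number $q(P)$ with $|P\{x_n=1\}-q(P)|\le2^{-n}$ for all $n$. Put $P_\theta=\theta$ and $Q_\theta\{1\}=q(\theta)$. The coordinate maps show that $\delta(\mathscr E,\mathscr F)=0$.

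An exact kernel would be a test $f$ with $Pf=q(P)$ on $\Theta$. Let $0$ denote the zero sequence. If $P\{x_n=1\}=q$ for all large $n$, then $\delta_0$ and $\eta P+(1-\eta)\delta_0$ belong to $\Theta$ for small $\eta>0$. Thus

$$Pf=q\quad\text{whenever}\quad P\{x_n=1\}=q\ \text{ for all large }n. \tag{1.2}$$

The test $x\mapsto1-f(1-x)$ also satisfies (1.2), so we may assume that $\{f\ge1/2\}$ is not meager. This set then contains all points of $\bigcap_{m\ge1}G_m$ which begin with a certain word $s$, where the $G_m$ are open and dense.

For all $m$ and $n$ there is a word which, placed from position $n+1$ on, forces $x\in G_m$ whatever the other coordinates are. It is obtained by successive extension, treating the $2^n$ possible beginnings in turn. After $s$, reserve consecutive blocks for $2^m$ such words for $G_m$, $m=1,2,\dots$. Form a random sequence which begins with $s$, contains for each $m$ one of the $2^m$ words, chosen uniformly, and is zero in the remaining blocks. Its distribution $P$ satisfies $Pf\ge1/2$.

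Let $D_m$ be the finite set of positions at which the words of the $m$-th group have a one. Put $P'=\sum_m2^{-m}\delta_{1-1_{D_m}}$. Applying (1.2) to the unit masses gives $P'f=1$. Beyond $s$ we have $P\{x_n=1\}+P'\{x_n=1\}=1$. Applying (1.2) to $(P+P')/2$ now gives $Pf=0$, a contradiction.

(b) *Convergence for each $\theta$ in both directions is not enough.* This is the example of Blackwell and Ramamoorthi (1982). Let $Y=\{0,1\}^{\mathbb N}$ and $X=Y\times\{0,1\}$. Let $\Theta$ consist of the pairs $\theta=(Q,i)$ with $Q\{y_n=i\}\to1$, and put $Q_\theta=Q$, $P_\theta=Q\otimes\delta_i$. The projection carries $P_\theta$ into $Q_\theta$. The images of $Q_\theta$ under $y\mapsto(y,y_n)$ converge to $P_\theta$ in norm. In particular, all integrals (1.1) agree.

An exact kernel from $Y$ to $X$ would give a test $f$ with $Qf=i$ for all $(Q,i)$. As in (a) we may assume that $\{f\ge1/2\}$ is not meager. The measure $P$ constructed there has $(P,0)\in\Theta$ and $Pf\ge1/2$, which is impossible.

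## 2. Isomorphism and Jensen's inequality

First we construct functions on $X$ and $Y$ which correspond to each other. Suppose that

$$\delta(\mathscr E,\mathscr F)=0\quad\text{and}\quad\mathscr F\text{ reproduces the tests of }\mathscr E. \tag{2.1}$$

Fix Markov kernels $K_n$ with $\|P_\theta K_n-Q_\theta\|\le2^{-n}$ for all $\theta$ and $n\ge1$. Let $P\otimes K_n$ denote the measure $P(dx)K_n(x,dy)$, and regard functions on $X$ or $Y$ as functions on $X\times Y$. A pair $(f,h)$ of tests on $X$ and $Y$ is called *matched* if

$$(P_\theta\otimes K_n)|f-h|\to0\qquad\text{for every }\theta .$$

LEMMA 2.1. *If $(f^1,h^1),(f^2,h^2),\dots$ are matched pairs, then for every $\theta$ the distribution of $S=(f^1,f^2,\dots)$ under $P_\theta$ equals that of $T=(h^1,h^2,\dots)$ under $Q_\theta$.*

PROOF. Let $g$ be a Lipschitz function of finitely many coordinates of $[0,1]^{\mathbb N}$. Then

$$|P_\theta(g\circ S)-Q_\theta(g\circ T)|\le(P_\theta\otimes K_n)|g\circ S-g\circ T|+2^{-n}\sup|g|\to0 .$$

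These functions determine a distribution. ∎

The main step is to show that there are enough matched pairs. The sample spaces may be arbitrary here.

PROPOSITION 2.1. *Assume (2.1). For every test $\varphi$ on $X$ and every $\varepsilon>0$ there is a matched pair $(f,h)$ with $\sup_\theta|P_\theta f-P_\theta\varphi|\le\varepsilon$.*

PROOF. We may assume that $\varphi$ is simple and $\varepsilon\le1$.

*Step 1: finite algebras.* Let $\mathscr A_1$ be the algebra generated by $\varphi$. Choose alternately finite algebras $\mathscr B_1\subset\mathscr B_2\subset\cdots$ in $\mathscr B$ and $\mathscr A_1\subset\mathscr A_2\subset\cdots$ in $\mathscr A$ with the following properties.

(i) $\mathscr B_n$ $2^{-n}$-covers $\mathscr A_n$.

(ii) If $b$ is $\mathscr B_n$-measurable and $|b|\le1$, then $K_nb$ is uniformly within $2^{-n}$ of an $\mathscr A_{n+1}$-measurable function.

For (ii) it suffices to approximate the finitely many functions $K_n(\cdot,B)$, $B$ an atom of $\mathscr B_n$, closely enough by simple functions.

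Let $C$ be the set of all sequences $(f_n,h_n)_{n\ge1}$ in which $f_n$ is an $\mathscr A_n$-measurable test and $h_n$ is a $\mathscr B_n$-measurable test. It is a product of compact intervals. On $C$ define

$$J_{N,\theta}=P_\theta V(f_1,\dots,f_N)+Q_\theta V(h_1,\dots,h_N)+\sum_{n=1}^N(P_\theta\otimes K_n)(f_{n+1}-h_n)^2 .$$

These functions are nonnegative, continuous and convex, and they increase with $N$. Put $\gamma=\varepsilon^3/(4c_0+30)$. We claim that some point of $C$ satisfies

$$\pm P_\theta(\varphi-f_n)-\varepsilon\le0,\qquad\gamma J_{N,\theta}-\varepsilon\le0\qquad\text{for all }\theta,\ n,\ N. \tag{2.2}$$

To apply Lemma 1.1, take a finite convex combination of the left hand sides, with weights $c_i$ and parameters $\theta_i$. Let $N$ be at least as large as every index which occurs. Put $\mu=\sum_ic_iP_{\theta_i}$. Let $v_n$ be the sum of $\pm c_iP_{\theta_i}$ over the terms of the first kind with index $n$, each taken with its sign. Thus $v_n=0$ for $n>N$, and almost everywhere

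$$\sum_n|dv_n/d\mu|\le1,\qquad\sum_n|d\hat v_n/d\hat\mu|\le1. \tag{2.3}$$

The convex combination is at most

$$\sum_{n=1}^Nv_n(\varphi-f_n)+\gamma\sum_ic_iJ_{N,\theta_i}-\varepsilon. \tag{2.4}$$

We have to find a point of $C$ at which (2.4) is nonpositive.

*Step 2: Jensen's inequality.* Put $w_n=\sum_{j\ge n}v_j$ and

$$U_n=E_\mu\Big(\frac{dw_n}{d\mu}\Big|\mathscr A_n\Big),\qquad u_n=E_\mu\Big(\frac{dv_n}{d\mu}\Big|\mathscr A_n\Big),\qquad W_n=E_{\hat\mu}\Big(\frac{d\hat w_{n+1}}{d\hat\mu}\Big|\mathscr B_n\Big).$$

All these functions have values in $[-1,1]$. Moreover, $U_{N+1}=0$ and $U_n-u_n=E_\mu(U_{n+1}|\mathscr A_n)$. Define

$$\chi(u)=\min\{1,u^+/\varepsilon\},\qquad\Phi(u)=\int_0^u\chi(t)\,dt .$$

Then $\Phi$ is convex, $\Phi(0)=0$ and $\Phi(u)\ge u^+-\varepsilon/2$. We choose

$$f_n=\chi(U_n),\qquad h_n=\chi(W_n).$$

By convexity and by Jensen's inequality for conditional expectations,

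$$v_nf_n=\mu(u_n\Phi'(U_n))\ge\mu\Phi(U_n)-\mu\Phi(E_\mu(U_{n+1}|\mathscr A_n))\ge\mu\Phi(U_n)-\mu\Phi(U_{n+1}).$$

We sum over $n$ and use that $\varphi$ is an $\mathscr A_1$-measurable test. This gives

$$\sum_{n=1}^Nv_nf_n\ge\mu\Phi(U_1)\ge\mu(U_1\varphi)-\frac\varepsilon2=\sum_{n=1}^Nv_n\varphi-\frac\varepsilon2. \tag{2.5}$$

*Step 3: comparison of $U_{n+1}$ and $W_n$.* By (ii), some $\mathscr A_{n+1}$-measurable function $a$ is uniformly within $2^{-n}$ of $K_nW_n$. We have $\mu(U_{n+1}a)=w_{n+1}a$ and $\|w_{n+1}K_n-\hat w_{n+1}\|\le2^{-n}$. Hence

$$\mu(U_{n+1}K_nW_n)\ge w_{n+1}(K_nW_n)-2\cdot2^{-n}\ge\hat w_{n+1}W_n-3\cdot2^{-n}.$$

Here $\hat w_{n+1}W_n=\hat\mu W_n^2$. Also $\mu K_n(W_n^2)\le\hat\mu W_n^2+2^{-n}$. Expanding the square, we obtain

$$(\mu\otimes K_n)(U_{n+1}-W_n)^2\le\mu U_{n+1}^2-\hat\mu W_n^2+7\cdot2^{-n}.$$

By (i) and Lemma 1.2, applied to $w_{n+1}$,

$$\hat\mu W_n^2\ge\mu(U_n-u_n)^2-6\cdot2^{-n}\ge\mu U_n^2-2\mu|u_n|-6\cdot2^{-n}.$$

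Together with (2.3) this yields

$$\sum_{n=1}^N(\mu\otimes K_n)(U_{n+1}-W_n)^2\le\sum_{n=1}^N\big(\mu U_{n+1}^2-\mu U_n^2+2\mu|u_n|+13\cdot2^{-n}\big)\le15 .$$

By (2.3) and Lemma 1.3, both $\mu V(U_1,\dots,U_N)$ and $\hat\mu V(W_1,\dots,W_N)$ are at most $c_0$. Since $\chi$ has Lipschitz constant $1/\varepsilon$, we conclude that

$$\gamma\sum_ic_iJ_{N,\theta_i}\le\gamma\Big(\frac{2c_0}\varepsilon+\frac{15}{\varepsilon^2}\Big)\le\frac\varepsilon2 .$$

In view of (2.5), the expression (2.4) is nonpositive. Lemma 1.1 now proves the claim.

*Step 4: passage to the limit.* Let $(f_n,h_n)$ satisfy (2.2), and put $f=\limsup f_n$, $h=\limsup h_n$. Fix $\theta$. Since $\sup_NJ_{N,\theta}\le\varepsilon/\gamma$, monotone convergence shows that $\sup_NV(f_1,\dots,f_N)$ is finite $P_\theta$-a.e. Thus $f_n\to f$ $P_\theta$-a.e., and $|P_\theta f-P_\theta\varphi|\le\varepsilon$ by (2.2). In the same way $h_n\to h$ $Q_\theta$-a.e. Finally, $(P_\theta\otimes K_n)(f_{n+1}-h_n)^2$ is summable. Therefore

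$$(P_\theta\otimes K_n)|f-h|\le P_\theta|f-f_{n+1}|+(P_\theta\otimes K_n)|f_{n+1}-h_n|+Q_\theta|h_n-h|+2^{-n}\to0 .\qquad∎$$

The telescoping in Step 2 is a form of the "be the leader" argument of online decision theory (cf. Kalai and Vempala (2005)). Here it is run backwards in time. With $\sum_{j\le n}v_j$ in place of $w_n$, Jensen's inequality would point the wrong way.

Next we pass from power functions to conditional probabilities. A sub-$\sigma$-algebra $\mathscr S\subset\mathscr A$ is *sufficient* if for each $A\in\mathscr A$ there is a version of $P_\theta(A|\mathscr S)$ which does not depend on $\theta$. Let $\mathscr E|\mathscr S$ denote the restriction of $\mathscr E$ to $\mathscr S$. The use of the minimax theorem to find one forecast which is good for many distributions is known from the theory of calibration (Hart's argument, reported in Foster and Vohra (1998)).

LEMMA 2.2. *Suppose $\mathscr E|\mathscr S$ reproduces the tests of $\mathscr E$. Let $A\in\mathscr A$, let $\mathscr T\subset\mathscr S$ be a finite algebra, and let $\varepsilon>0$. Then there is a simple $\mathscr S$-measurable test $g$ such that*

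$$P_\theta(1_A-g)^2\le P_\theta(1_A-t)^2+\varepsilon$$

*for all $\theta$ and all $\mathscr T$-measurable tests $t$.*

PROOF. Choose $\mathscr T$-measurable tests $t_1,\dots,t_k$ such that every $\mathscr T$-measurable test is uniformly within $\varepsilon/4$ of one of them. Put $D_j=(1_A-g)^2-(1_A-t_j)^2$. It is enough to find $g$ with $P_\theta D_j-\varepsilon/2\le0$ for all $\theta$ and $j$.

Choose $m$ and $\eta>0$ such that $\rho=1/m+6k\eta$ satisfies $\sqrt{k\rho}\le\varepsilon/2$. Construct finite algebras $\mathscr T=\mathscr D_1\subset\dots\subset\mathscr D_{m+1}\subset\mathscr S$ such that $\mathscr D_{i+1}$ $\eta$-covers the algebra $\mathscr C_i$ generated by $\mathscr D_i$ and $A$. We apply Lemma 1.1 to the set of $\mathscr D_{m+1}$-measurable tests $g$. A convex combination of our functions has the form $\sum_j\mu_jD_j-\varepsilon/2$, where the $\mu_j$ are nonnegative finite combinations of the $P_\theta$ and $\mu=\sum_j\mu_j$ is a probability measure.

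Put $e(\mathscr C)=\sum_je(\mu_j|\mathscr C)$, so that $0\le e(\mathscr C)\le1$. Lemma 1.2 gives $e(\mathscr C_i)\le e(\mathscr D_{i+1})+6k\eta$. Summing over $i\le m$, we find an $i$ with $e(\mathscr C_i)-e(\mathscr D_i)\le\rho$. Let $p_j$ and $p_j'$ be the conditional expectations of $d\mu_j/d\mu$ given $\mathscr C_i$ and $\mathscr D_i$. Then $\sum_j\mu(p_j-p_j')^2\le\rho$, and hence $\sum_j\mu|p_j-p_j'|\le\sqrt{k\rho}$.

Take $g=E_\mu(1_A|\mathscr D_i)$. Then $D_j$ is $\mathscr C_i$-measurable, $|D_j|\le1$, and $E_\mu(D_j|\mathscr D_i)\le0$. Therefore

$$\sum_j\mu_jD_j=\sum_j\mu(p_jD_j)\le\sum_j\mu(p_j'D_j)+\sqrt{k\rho}\le\varepsilon/2 .\qquad∎$$

PROPOSITION 2.2. *Suppose $\mathscr A$ is countably generated and $\mathscr E|\mathscr S$ reproduces the tests of $\mathscr E$. Then the following assertions hold.*

(a) *$\mathscr S$ contains a countably generated sufficient $\sigma$-algebra $\mathscr S_0$.*

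(b) *Every countably generated $\sigma$-algebra $\mathscr S_1$ with $\mathscr S_0\subset\mathscr S_1\subset\mathscr A$ is sufficient.*

PROOF. (a) Let $A_1,A_2,\dots$ list a countable algebra generating $\mathscr A$, each member infinitely often. Start with $\mathscr T_1=\{\varnothing,X\}$. Given $\mathscr T_n$, obtain $g_n$ from Lemma 2.2 for $A_n$, $\mathscr T_n$ and $2^{-n}$. Let $\mathscr T_{n+1}$ be generated by $\mathscr T_n$ and $g_n$, and let $\mathscr S_0$ be generated by all $\mathscr T_n$.

Fix a member $A$ of the list and a parameter $\theta$. Put $m_n=P_\theta(A|\mathscr T_n)$ and $r_n=P_\theta(1_A-m_n)^2$. The numbers $r_n$ decrease. If $A_n=A$, then, since $g_n$ is $\mathscr T_{n+1}$-measurable,

$$P_\theta(g_n-m_{n+1})^2=P_\theta(1_A-g_n)^2-r_{n+1}\le r_n-r_{n+1}+2^{-n}.$$

The right hand side is summable, so $g_n-m_{n+1}\to0$ $P_\theta$-a.e. along $\{n:A_n=A\}$. By martingale convergence, the upper limit of $g_n$ along this set is a version of $P_\theta(A|\mathscr S_0)$. It does not depend on $\theta$. The sets which admit such a version form a monotone class, and (a) follows.

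(b) This is due to Burkholder (1961), and we recall the proof. Let $\mathscr S_1$ be generated by increasing finite algebras $\mathscr C_n$. On an atom $B$ of $\mathscr C_n$,

$$P_\theta(A|\mathscr S_0\vee\mathscr C_n)=P_\theta(A\cap B|\mathscr S_0)/P_\theta(B|\mathscr S_0)\qquad P_\theta\text{-a.e.},$$

where the quotient is read as zero if the denominator vanishes. The right hand side can be chosen free of $\theta$. Its upper limit is a version of $P_\theta(A|\mathscr S_1)$. ∎

For dominated families, criteria of this kind are due to Bahadur (1955) and Pfanzagl (1974); see also Corollary 2.8 of Mussmann (1988). Brown (1975) treats discrete families with exactly equal power functions. We can now prove the main result.

THEOREM 2.1. *Let $\mathscr E$ and $\mathscr F$ be experiments with countably generated $\sigma$-algebras and the same arbitrary parameter set. Suppose that $\delta(\mathscr E,\mathscr F)=0$ and that $\mathscr F$ reproduces the tests of $\mathscr E$. Then there are statistics $S:X\to[0,1]^{\mathbb N}$ and $T:Y\to[0,1]^{\mathbb N}$ such that $S$ is sufficient for $\mathscr E$, $T$ is sufficient for $\mathscr F$, and*

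$$P_\theta S^{-1}=Q_\theta T^{-1}\qquad\text{for all }\theta .$$

PROOF. Let $\mathscr S\subset\mathscr A$ be generated by the first components of all matched pairs, and $\mathscr S'\subset\mathscr B$ by the second components. By Proposition 2.1, $\mathscr E|\mathscr S$ reproduces the tests of $\mathscr E$.

If $\psi$ is a test on $Y$, apply Proposition 2.1 to $\varphi=K_n\psi$. The resulting pair satisfies $Q_\theta h=P_\theta f$ by Lemma 2.1, so $|Q_\theta h-Q_\theta\psi|\le\varepsilon+2^{-n}$ for all $\theta$. Thus $\mathscr F|\mathscr S'$ reproduces the tests of $\mathscr F$.

Proposition 2.2(a) gives countably generated sufficient $\sigma$-algebras $\mathscr S_0\subset\mathscr S$ and $\mathscr S_0'\subset\mathscr S'$. Each set in $\mathscr S$ or $\mathscr S'$ is measurable with respect to countably many of the generating functions. Hence there is one sequence of matched pairs $(f^i,h^i)$ such that $S=(f^i)$ and $T=(h^i)$ satisfy $\mathscr S_0\subset\sigma(S)$ and $\mathscr S_0'\subset\sigma(T)$. Both statistics are sufficient by Proposition 2.2(b). Their distributions agree by Lemma 2.1. ∎

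Let $\lambda$ denote the uniform distribution on $[0,1]$.

COROLLARY 2.1. *For experiments with standard Borel sample spaces and the same arbitrary parameter set, the following assertions are equivalent.*

(a) $\delta(\mathscr E,\mathscr F)=\delta(\mathscr F,\mathscr E)=0$.

(b) *$\delta(\mathscr E,\mathscr F)=0$, and $\mathscr F$ reproduces the tests of $\mathscr E$.*

(c) *$\mathscr E$ and $\mathscr F$ have sufficient statistics with values in $[0,1]^{\mathbb N}$ whose distributions agree for every $\theta$.*

(d) *There are Borel sets $X_0\subset X\times[0,1]$ and $Y_0\subset Y\times[0,1]$, of probability one under every $P_\theta\otimes\lambda$ and every $Q_\theta\otimes\lambda$ respectively, and a Borel isomorphism $X_0\to Y_0$ which carries $P_\theta\otimes\lambda$ into $Q_\theta\otimes\lambda$ for all $\theta$.*

(e) *$\mathscr E$ and $\mathscr F$ are isomorphic.*

PROOF. Clearly (e) implies (a). A kernel $L$ from $Y$ to $X$ turns a test $\varphi$ into the test $L\varphi$, so (a) implies (b). Theorem 2.1 shows that (b) implies (c).

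(c) implies (d): Let $S$ and $T$ be the statistics and $G_\theta$ their common distribution. Regard $X$ as a Borel subset of the line, and choose versions of $P_\theta(x\le r\,|\,S=s)$, $r$ rational, which are free of $\theta$. They determine a probability measure $R(s,\cdot)$ on $X$, except for $s$ in a Borel set which is null for every $G_\theta$. On that set let $R(s,\cdot)$ be a fixed unit mass. Then $R$ is a conditional distribution given $S$ for every $P_\theta$.

Identify $X\times[0,1]$ with $[0,1]$ by a Borel isomorphism, and regard $S$ as a function of the point $z$ of this space. Let $H_s$ be the distribution function of $R(s,\cdot)\otimes\lambda$, and $H_s^{-1}$ its quantile function. The measure has no atoms, so $H_s$ is continuous. Hence

$$\Lambda(z)=(S(z),H_{S(z)}(z))$$

carries $P_\theta\otimes\lambda$ into $G_\theta\otimes\lambda$. The map $\Lambda$ is injective on the Borel set $\{z:H_{S(z)}^{-1}(H_{S(z)}(z))=z\}$, which has probability one for every $\theta$. By the Lusin–Souslin theorem, $\Lambda$ maps this set isomorphically onto a Borel set. Do the same for $\mathscr F$, intersect the two images, and compose the first map with the inverse of the second.

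(d) implies (e): Extend the isomorphism by a constant outside $X_0$. Let $K(x,\cdot)$ be the distribution of the $Y$-coordinate of the image of $(x,u)$ when $u$ has distribution $\lambda$. Then $P_\theta K=Q_\theta$. The inverse isomorphism gives $L$. ∎

Thus $\Delta(\mathscr E,\mathscr F)=\max\{\delta(\mathscr E,\mathscr F),\delta(\mathscr F,\mathscr E)\}$ is a metric on the isomorphism classes of standard Borel experiments with parameter set $\Theta$. In particular, two standard Borel $\Delta$-limits of one sequence of experiments are related as in (d).

Example 1(b) shows that convergence for each $\theta$ cannot replace (a). It can do so as soon as there is a common rate, however slow. The constants need not be bounded or measurable.

COROLLARY 2.2. *Let the sample spaces be standard Borel. Suppose there are Markov kernels $K_n$, $L_n$, positive numbers $r_n\to0$ and finite numbers $a(\theta)$ such that*

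$$\|P_\theta K_n-Q_\theta\|+\|Q_\theta L_n-P_\theta\|\le a(\theta)\,r_n\qquad\text{for all }\theta\text{ and }n.$$

*Then $\mathscr E$ and $\mathscr F$ are isomorphic.*

PROOF. We may assume $a(\theta)\ge1$. Fix $\theta_0$, put

$$P_\theta'=(1-1/a(\theta))P_{\theta_0}+P_\theta/a(\theta),$$

and define $Q_\theta'$ analogously. For the new experiments the errors are at most $(a(\theta_0)+1)r_n$. By Corollary 2.1 there are exact kernels between them. Since $P'_{\theta_0}=P_{\theta_0}$ and $Q'_{\theta_0}=Q_{\theta_0}$, linearity shows that these kernels are exact for $\mathscr E$ and $\mathscr F$. ∎

COROLLARY 2.3. *Let the sample spaces be standard Borel, and let $\Theta$ be the union of sets $\Theta_1\subset\Theta_2\subset\cdots$. If the restrictions of $\mathscr E$ and $\mathscr F$ to each $\Theta_n$ are isomorphic, then $\mathscr E$ and $\mathscr F$ are isomorphic.*

PROOF. Let $K_n$ and $L_n$ be exact on $\Theta_n$. Apply Corollary 2.2 with $r_n=1/n$ and $a(\theta)=4\min\{m:\theta\in\Theta_m\}$. ∎

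No compatibility between the kernels for different $n$ is required. The one-sided analogue is again false. In Example 1(a), the coordinate $x_n$ is an exact kernel for the measures whose marginals are constant from $n$ on, and the argument given there uses no other parameters.

Finally, we express the result by means of the sup-function. For measures $\mu_1,\mu_2$ and a finite algebra $\mathscr C$, let $I(\mu_1,\mu_2|\mathscr C)$ be the sum of $\max\{\mu_1(A),\mu_2(A)\}$ over the atoms $A$ of $\mathscr C$. This is (1.1) for two hypotheses, with the prior weights absorbed into the measures.

COROLLARY 2.4. *Let the sample spaces be standard Borel, and suppose $\delta(\mathscr E,\mathscr F)=0$. Then $\mathscr E$ and $\mathscr F$ are isomorphic iff for each finite algebra $\mathscr C\subset\mathscr A$ and each $\eta>0$ there is a finite algebra $\mathscr D\subset\mathscr B$ such that*

$$I(\hat\mu_1,\hat\mu_2|\mathscr D)\ge I(\mu_1,\mu_2|\mathscr C)-\eta$$

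*for all nonnegative finite combinations $\mu_1,\mu_2$ of the $P_\theta$ with $\mu_1(X)+\mu_2(X)=1$.*

PROOF. Put $v=\mu_1-\mu_2$. The inequality says that $\max_\psi\hat v\psi\ge\max_{A\in\mathscr C}v(A)-\eta$, where $\psi$ runs through the $\mathscr D$-measurable tests. This holds if $\mathscr D$ $\eta$-covers $\mathscr C$. The converse follows from Lemma 1.1, applied for each $A\in\mathscr C$ to the functions $\psi\mapsto\pm(P_\theta(A)-Q_\theta\psi)-\eta$. So the condition means that $\mathscr F$ reproduces the tests of $\mathscr E$, and Corollary 2.1 applies. ∎

For dominated experiments, the equivalence of (a) and (e) in Corollary 2.1 is contained in the work of Le Cam (1964) and Morse and Sacksteder (1966). Our proof uses approximation by kernels in one direction, because all matched pairs have to refer to the same sequence $(K_n)$. We do not know whether it is enough that each experiment reproduces the tests of the other.
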